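\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Blind Algorithms for Inference of Decision Trees from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node cover algorithms of Durdymyradov and Moshkov simulate a decision tree that finds all realizable rules of a decision rule system. They choose queries by looking at which attributes occur in which rules, rather than at the values that the rules require of these attributes. We call such algorithms blind and determine how close they can come to the minimum depth. For systems with $m$ rules, the best ratio is $\Theta(\sqrt m)$ for deterministic algorithms and $\Theta(\log m)$ for randomized ones. With a fixed number $q$ of rounds, it is $\Theta(m^{2^{q-1}/(2^q-1)})$ and $\Theta(m^{1/q})$, respectively. The upper bounds are attained in polynomial time, and the lower bounds are unconditional. Moreover, one randomized blind algorithm is within a factor $\log_2(m+1)$ of the optimum for all monotone subadditive query costs at once, and this factor is asymptotically exact.
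\end{abstract}

\section{Introduction}\label{S1}

A system of decision rules states what follows from given attribute values, while a decision tree also states in which order to obtain these values. When the values are expensive, it is useful to pass from the first model to the second. Several lines of work bear on this task:

\begin{itemize}
\item Learning methods that build a tree from previously induced rules \cite{IM}.
\item Comparisons of deterministic and nondeterministic decision tree depth \cite{BI,BW}.
\item Query strategies based on submodular covering, for worst-case \cite{GB} and for random \cite{DHK} inputs.
\item The syntactic approach, in which only the rule system is available. See the papers \cite{DM1,DM2,DM3}, the books \cite{B1,B2}, and the experiments in \cite{DM4}.
\end{itemize}

We follow the last line. For a rule system $S$, the problem $EAR(S)$ asks for all rules whose left-hand sides are true on a given tuple. Durdymyradov and Moshkov studied the minimum depth $h_{EAR}(S)$ of a tree for this problem in \cite{DM1}. In \cite{DM2,DM3}, they gave polynomial time algorithms that follow one path of a tree without building the whole tree. These algorithms work in rounds. Each round queries a node cover of a hypergraph whose nodes are attributes and whose edges correspond to remaining rules. The greedy algorithm of \cite{DM3} makes at most
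\[
h_{EAR}(S)^3\ln(k(S)+1)+h_{EAR}(S)
\]
queries, where $k(S)$ is the maximum number of values of one attribute in $S$.

The hypergraph records that a rule contains an equation $a=\delta$, but it omits the constant $\delta$. This suggests a question that, to our knowledge, has not been considered. \emph{How good can an algorithm be if it sees the constants attached to an attribute only after querying that attribute, and how does the answer depend on the number of rounds?} We call such an algorithm \emph{blind}. We compare it with the best tree for $S$, which may use all constants and any number of rounds.

The table gives the best possible ratio between the number of queries and $h_{EAR}(S)$ for systems with at most $m$ rules. Randomized algorithms never err and are charged their expected number of queries on the worst tuple.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
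 & Deterministic & Randomized\\ \hline
Any number of rounds & $\Theta(\sqrt m)$ & $\Theta(\log m)$\\
$q$ rounds, $q$ fixed & $\Theta\big(m^{2^{q-1}/(2^q-1)}\big)$ & $\Theta(m^{1/q})$
\end{tabular}
\end{center}

For comparison, querying all attributes has ratio at most $m$, and we show that the ratio of the greedy algorithm of \cite{DM3} is also linear in $m$. When the constants are visible, the method of Guillory and Bilmes \cite{GB} gives ratio $1+\ln N$, where $N$ is the total length of the rules. (Apply it to the number of equations that are queried or belong to refuted rules.) Our randomized algorithm has ratio $\log_2(m+1)$ without seeing the constants, however long the rules are. It has this ratio simultaneously for every monotone subadditive cost of the set of queried attributes, without being told the cost.

Several tools come from other areas. The randomized algorithm adapts the construction of dominating sets in digraphs by Harutyunyan, Le, Newman, and Thomass\'e \cite{HLNT}. Its counterpart with $q$ rounds uses sampling in the manner of Clarkson \cite{Cl}. The deterministic round schedule and the use of Tur\'an's theorem against it follow Valiant's analysis of parallel maximum finding \cite{Va}. The logarithmic lower bound uses the random tournaments of Erd\H{o}s \cite{Er} and pointers in the style of G\"o\"os, Pitassi, and Watson \cite{GPW}.

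Section \ref{S2} fixes the notation, and Section \ref{S3} proves four lemmas. The algorithms are in Section \ref{S4} and the lower bounds in Section \ref{S5}. Section \ref{S6} concludes.

\section{Main Definitions and Notation}\label{S2}

Our notation for rules and trees follows \cite{DM3}. We write $[m]=\{1,\ldots,m\}$.

\subsection{Decision Rule Systems}

A \emph{decision rule} $r$ has the form
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_l}=\delta_l)\rightarrow\sigma,
\]
with distinct attributes $a_{i_j}$ and nonnegative integers $\delta_j,\sigma$. The numbers $\delta_j$ are its \emph{constants}, $l$ is its \emph{length}, $A(r)$ is its set of attributes, and $K(r)$ is its set of equations. For a set of rules $R$, put $A(R)=\bigcup_{r\in R}A(r)$.

A \emph{decision rule system} is a finite set $S=\{r_1,\ldots,r_m\}$ of rules. We always assume $A(S)\ne\emptyset$. Let $d(S)$ be the maximum length of a rule, let $V_S(a)$ be the set of constants that occur with the attribute $a$, and let $k(S)=\max_a|V_S(a)|$. In our examples, the right-hand side of a rule is its number, and we omit it.

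A \emph{tuple} assigns to each $a\in A(S)$ a value from $V_S(a)\cup\{*\}$, where $*$ stands for any number outside $V_S(a)$. The tuple $\bar1$ assigns the number $1$ to every attribute (written as $*$ when $1\notin V_S(a)$). A rule is \emph{realizable} for a tuple if all its equations are true. The problem $EAR(S)$ is to find all realizable rules for a given tuple.

Two rules \emph{conflict} if they have different constants on a common attribute. A set of rules is \emph{consistent} if no two of its rules conflict. It is \emph{exclusive} if every two of its rules conflict.

\subsection{Decision Trees}

In a \emph{decision tree} over $S$, each nonterminal node queries an attribute $a\in A(S)$ and has one outgoing edge for each element of $V_S(a)\cup\{*\}$. At any moment, a rule is \emph{refuted} if one of its equations on a queried attribute is false. It is \emph{open} if it is not refuted and has an unqueried attribute. A tree \emph{solves} $EAR(S)$ if, on every tuple, it stops with no open rules and outputs the unrefuted ones. The minimum depth of such a tree is $h_{EAR}(S)$.

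A \emph{cost function} is a real function $\psi$ on sets of attributes such that $\psi(\emptyset)=0$ and
\[
\psi(Q)\le\psi(Q\cup Q')\le\psi(Q)+\psi(Q')
\]
for all $Q,Q'$. The cost of a tree is the maximum, over all tuples, of the value of $\psi$ on the set of queried attributes. Let $\psi_{EAR}(S)$ be the minimum cost of a tree that solves $EAR(S)$. For $\psi(Q)=|Q|$, this is $h_{EAR}(S)$.

\subsection{Blind Algorithms}

A \emph{blind algorithm} initially receives only the hypergraph of $S$, that is, the list $A(r_1),\ldots,A(r_m)$. In each \emph{round}, it queries a set of attributes. It then learns their values and the constants that all rules of $S$ have on them. It must stop with no open rules for every system, every tuple, and every outcome of its random choices. Its running time is not restricted.

The \emph{ratio} of an algorithm is the supremum of its expected number of queries divided by $h_{EAR}(S)$, over all systems $S$ with at most $m$ rules and all tuples. Let $\rho^{\rm det}(m)$ and $\rho^{\rm rand}(m)$ be the infima of the ratios of deterministic and randomized blind algorithms. Define $\rho_q^{\rm det}(m)$ and $\rho_q^{\rm rand}(m)$ in the same way for algorithms that always use at most $q$ rounds. Put
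\[
\theta_q=\frac{2^{q-1}}{2^q-1}.
\]

The greedy algorithm of \cite{DM3} consults constants on unqueried attributes for one purpose only: to identify unrefuted rules whose remaining equations coincide. An exclusive system has no such pair of rules, so on exclusive systems that algorithm acts as a blind one. All systems in our lower bounds are exclusive.

\section{Auxiliary Statements}\label{S3}

The first lemma collects simple bounds on optimal trees. Part (c) uses the argument of Lemma 4 in \cite{DM3}.

\begin{lemma}\label{L1}
Let $S$ be a system with $m$ rules.

(a) If $R\subseteq S$ is consistent, then $\psi(A(R))\le\psi_{EAR}(S)$ for every cost function $\psi$. In particular, $|A(R)|\le h_{EAR}(S)$.

(b) If $S$ is exclusive and at most $s\ge1$ rules are unrefuted, then the work can be finished by making at most $s-1$ queries and then querying the attributes of one rule. In particular, $h_{EAR}(S)\le d(S)+m-1$.

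(c) If the sets $K(r)$, $r\in S$, are nonempty and distinct, then $m+1\le(k(S)+1)^{h_{EAR}(S)}$.
\end{lemma}

\begin{proof}
(a) Some tuple realizes all rules of $R$. On this tuple, a tree must query all of $A(R)$.

(b) While two rules are unrefuted, query an attribute on which they conflict. This refutes at least one of them.

(c) The tuple that satisfies $K(r)$ and equals $*$ elsewhere realizes exactly the rules $r'$ with $K(r')\subseteq K(r)$. These $m$ solutions are distinct and nonempty, and the tuple $(*,\ldots,*)$ has the empty solution. A tree of depth $h$ has at most $(k(S)+1)^h$ terminal nodes.
\end{proof}

A \emph{$p$-random set} contains each element independently with probability $p$. A graph is \emph{$p$-sparse} if a $p$-random set of its vertices contains no edge with probability at least $2/3$. Subgraphs of a $p$-sparse graph are $p$-sparse.

\begin{lemma}\label{L2}
A $p$-sparse graph with $s$ vertices, where $2/p\le s\le1/p^2$, has an independent set of size at least $p^2s^2/64$.
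\end{lemma}

\begin{proof}
Suppose that there is a set $W$ of $\lceil1/p\rceil$ vertices of degree at least $2/p$. Each of them has at least $1/p$ neighbors outside $W$. Exposing a $p$-random set first on $W$ and then outside $W$, we find an edge with probability at least $(1-1/e)^2>1/3$. This contradicts sparsity.

Hence, after deleting all vertices of degree at least $2/p$, we are left with $s'\ge s/2$ vertices. Let $\ell$ be the number of remaining edges, and let $Y$ count those contained in a $p$-random set. Then $\E Y=\ell p^2$. Every edge meets at most $4/p$ others, so
\[
\operatorname{Var}Y\le\ell p^2+\ell(4/p)p^3=5\ell p^2.
\]
If $\ell>0$, Chebyshev's inequality gives $2/3\le\Pr[Y=0]\le5/(\ell p^2)$. Thus $2\ell\le15/p^2$ in every case. By Tur\'an's theorem, there is an independent set of size at least $(s')^2/(s'+2\ell)\ge p^2s^2/64$.
\end{proof}

\begin{lemma}\label{L3}
Let $m$ be sufficiently large, $1/m\le p\le1$, and $n=m^3$. There are sets $X_1,\ldots,X_n\subseteq[m]$ with the following properties.

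(a) Each element lies in at most $2pn$ of the sets, and each pair of elements lies in at least one.

(b) If a graph on $[m]$ is not $p$-sparse, then more than $n/4$ of the sets contain an edge of it.
\end{lemma}

\begin{proof}
Take independent $p$-random sets. By the Chernoff and Hoeffding inequalities and a union bound over elements, pairs, and graphs, the probability of failure is at most
\[
me^{-pn/3}+m^2e^{-p^2n}+2^{m^2}e^{-n/72}<1.\qedhere
\]
\end{proof}

In a \emph{tournament}, exactly one of any two distinct vertices \emph{beats} the other.

\begin{lemma}\label{L4}
Let $b$ be a sufficiently large integer and $\lambda=b-\lceil6\log_2b\rceil$. There is a tournament on $2^b$ vertices in which, for every set $J$ of at most $\lambda$ vertices, at least $b^6/2$ vertices outside $J$ beat all vertices of $J$. In particular, every vertex is beaten by another one.
\end{lemma}

\begin{proof}
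It is enough to consider $|J|=\lambda$. In a uniformly random tournament, the number in question is binomial with mean $(2^b-\lambda)2^{-\lambda}\ge b^6-1$. It is below $b^6/2$ with probability $e^{-\Omega(b^6)}$, and there are at most $2^{b^2}$ sets $J$.
\end{proof}

\section{Algorithms}\label{S4}

In this section, $S$ is a system with $m$ rules and $h=h_{EAR}(S)$. No attribute is queried twice. All three algorithms are blind and can be implemented in polynomial time.

\subsection{Deterministic Algorithm $\mathcal A_{merge}$}

This algorithm keeps the open rules in consistent \emph{groups}, some of which may be empty. Initially, each open rule forms its own group. The parameters are real numbers $m=s_0\ge s_1\ge\cdots\ge s_{q-1}\ge1$. Before round $t$, there are at most $s_{t-1}$ groups.

\medskip\noindent\emph{Algorithm} $\mathcal A_{merge}$\medskip

\emph{Round $t<q$.} Put $\ell=\lfloor s_t\rfloor$. For a group $g$, let $B_g$ be the set of unqueried attributes of its rules. Let $\nu(a)$ be the number of groups $g$ with $a\in B_g$. Call $a$ \emph{heavy} if $\nu(a)\ge\sqrt{2\ell}$ and \emph{light} otherwise. The \emph{overlap} of groups $g$ and $g'$ is the number of light attributes in $B_g\cap B_{g'}$.

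Place the groups one by one into $\ell$ bins. Each group goes to a bin in which its total overlap with the groups already there is smallest. Query all heavy attributes, and all light attributes shared by two groups in the same bin. The rules of a bin that are still open form a new group.

\emph{Round $q$.} Query all remaining attributes of the open rules.

\begin{theorem}\label{T1}
With suitable parameters, $\mathcal A_{merge}$ makes

(a) at most $4\sqrt m\,h$ queries in $\lfloor\log_4m\rfloor+1$ rounds;

(b) at most $qm^{\theta_q}h$ queries in $q$ rounds, for any given $q\ge1$.
\end{theorem}

\begin{proof}
Take two rules of a new group that come from different old groups. All their common attributes have been queried, and neither rule is refuted, so they do not conflict. Thus the groups remain consistent.

By Lemma \ref{L1}(a), in round $t<q$ we have $\sum_a\nu(a)=\sum_g|B_g|\le s_{t-1}h$. When a group is placed, its overlap with the chosen bin is at most a $1/\ell$ fraction of its total overlap with all earlier groups. Therefore the number of queries in this round is at most
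\[
\sum_{a\text{ heavy}}1+\frac1\ell\sum_{a\text{ light}}\binom{\nu(a)}2
\le\sum_a\frac{\nu(a)}{\sqrt{2\ell}}\le\frac{s_{t-1}}{\sqrt{s_t}}\,h,
\]
where we used $2\lfloor s_t\rfloor\ge s_t$. The last round makes at most $s_{q-1}h$ queries.

(a) Take $s_t=m/4^t$ and $q=\lfloor\log_4m\rfloor+1$. Since $s_{q-1}<4$, every round $t$, including the last, makes at most $2\sqrt{s_{t-1}}\,h$ queries. These bounds sum to less than $4\sqrt m\,h$.

(b) Put $z=m^{\theta_q}$ and $s_t=z^2(m/z^2)^{2^t}$. This sequence is nonincreasing, with $s_0=m$, $s_{t-1}/\sqrt{s_t}=z$, and $s_{q-1}=z$. Every round makes at most $zh$ queries.
\end{proof}

\subsection{Randomized Algorithm $\mathcal A_{pivot}$}

Fix the input tuple. For distinct rules $r$ and $r'$, say that $r$ \emph{exposes} $r'$ if $r'$ has a false equation on an attribute of $A(r)$. Once $A(r)$ has been queried, a blind algorithm knows both which rules $r$ exposes and which rules expose $r$.

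\medskip\noindent\emph{Algorithm} $\mathcal A_{pivot}$\medskip

While open rules exist, perform a \emph{phase}. At the start of a phase, let $C$ be the set of open rules. Repeat the following steps until $C$ is empty.
\begin{enumerate}
\item Remove a uniformly random rule $r$, the \emph{pivot}, from $C$ and query its attributes.
\item Remove from $C$ all rules that $r$ exposes. They are \emph{discarded}.
\item Remove from $C$ all remaining rules that expose $r$. They are \emph{postponed}.
\end{enumerate}

\begin{theorem}\label{T2}
For every tuple, the random set $Q$ of attributes queried by $\mathcal A_{pivot}$ satisfies
\[
\E\,\psi(Q)\le\log_2(m+1)\,\psi_{EAR}(S)
\]
for all cost functions $\psi$. In particular, $\E|Q|\le h\log_2(m+1)$.
\end{theorem}

\begin{proof}
Of two pivots in the same phase, neither exposes the other. Both therefore agree with the tuple on their common attributes, and they do not conflict. By Lemma \ref{L1}(a), the attributes queried in one phase cost at most $\psi_{EAR}(S)$. By subadditivity, it remains to bound the expected number of phases.

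Consider a phase that starts with $M$ open rules. Suppose that, just before a pivot is chosen, $C$ contains $f$ ordered pairs in which the first rule exposes the second. This pivot discards $f/|C|$ rules in expectation and postpones at most $f/|C|$ rules in expectation. Summing over the phase, the expected number of postponed rules is at most the expected number of discarded rules.

Together, the postponed and discarded rules number at most $M-1$. Only postponed rules can stay open. Hence the number $M'$ of open rules after the phase satisfies $\E(M'+1)\le(M+1)/2$, and Jensen's inequality gives
\[
\E\log_2(M'+1)\le\log_2(M+1)-1.
\]
The quantity $\log_2(M+1)$ is initially at most $\log_2(m+1)$ and reaches $0$ within $m$ phases. Summing its expected decrements shows that the expected number of phases is at most $\log_2(m+1)$.
\end{proof}

Under the assumption of Lemma \ref{L1}(c), this also gives $\E|Q|\le h^2\log_2(k(S)+1)$, a bound in the parameters used in \cite{DM3}.

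\subsection{Randomized Algorithm $\mathcal A_{sample}$}

Let $q\ge1$, and put $\pi_t=m^{t/q-1}$ for $t=0,\ldots,q$.

\medskip\noindent\emph{Algorithm} $\mathcal A_{sample}$\medskip

In round $t=1,\ldots,q$, select each open rule independently with probability $\pi_t$, and query the attributes of all selected rules.

\begin{theorem}\label{T3}
On every tuple, $\mathcal A_{sample}$ leaves no open rules and makes at most $qm^{1/q}h$ queries in expectation.
\end{theorem}

\begin{proof}
No open rules remain because $\pi_q=1$. Let $L_t$ be the sum, over the rules open after round $t$, of their numbers of unqueried attributes. We show that $\E L_t\le h/\pi_t$. For $t=0$, this follows from Lemma \ref{L1}(a).

For $t\ge1$, condition on the earlier rounds and let $I$ be the set of selected rules. For each rule $r$ open before round $t$, define a set $P_r$. If some rule of $I\setminus\{r\}$ exposes $r$, put $P_r=\emptyset$. Otherwise, let $P_r$ consist of the previously unqueried attributes in $A(r)\setminus A(I\setminus\{r\})$. Then $L_t\le\sum_r|P_r|$.

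The sets $P_r$ with $r\in I$ are disjoint. The rules $r\in I$ with $P_r\ne\emptyset$ do not expose each other, so they form a consistent set. Hence $\sum_{r\in I}|P_r|\le h$. Since $P_r$ is independent of the event $r\in I$,
\[
\pi_t\,\E L_t\le\pi_t\sum_r\E|P_r|=\E\sum_{r\in I}|P_r|\le h.
\]
Thus round $t$ makes at most $\pi_t\,\E L_{t-1}\le m^{1/q}h$ queries in expectation.
\end{proof}

\section{Lower Bounds}\label{S5}

We begin with the greedy algorithm of \cite{DM3} and then treat all blind algorithms.

\subsection{Greedy Algorithm}

In each round, the greedy algorithm queries a node cover of the longest remaining rules. It builds the cover by repeatedly taking the attribute of smallest index among those that cover the most uncovered rules.

\begin{proposition}\label{P1}
For even $m$, the ratio of the greedy algorithm is at least $m/2$.
\end{proposition}

\begin{proof}
For $i<j$, put the equation $y_{ij}=0$ in $r_i$ and the equation $y_{ij}=1$ in $r_j$. Give each couple $r_{2t-1},r_{2t}$ its own $D$ further attributes, with constant $1$ in both rules. Let these attributes have smaller indices than all $y_{ij}$. The system is exclusive, so $h_{EAR}(S)\le D+2m$.

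All rules have the same length, and each attribute occurs in two rules. On the tuple $\bar1$, each of the first $D$ rounds therefore queries one further attribute of each couple and refutes no rule. This takes $Dm/2$ queries. Let $D$ tend to infinity.
\end{proof}

\subsection{Deterministic Algorithms}

\begin{theorem}\label{T4}
The following bounds hold already for exclusive systems with constants $0$ and $1$.

(a) $\rho^{\rm det}(m)\ge\sqrt m/20$ for all sufficiently large $m$.

(b) For each fixed $q\ge1$, $\rho^{\rm det}_q(m)\ge m^{\theta_q}/1280$ for all sufficiently large $m$.
\end{theorem}

\begin{proof}
Put $p=m^{-1/2}$ in case (a) and $p=(64/m)^{\theta_q}$ in case (b). For large $m$, we have $1/m\le p\le m^{-1/2}$. It suffices to force the ratio $1/(20p)$.

Take $X_1,\ldots,X_n$ from Lemma \ref{L3}, and let $b=\lceil\log_2(m+1)\rceil$. Take disjoint \emph{blocks} $B_1,\ldots,B_n$ of $2b$ attributes each, and put
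\[
A(r_i)=\bigcup_{g:\,i\in X_g}B_g.
\]
Fix distinct words $w_1,\ldots,w_m\in\{0,1\}^b$, none equal to $1\cdots1$. We run the algorithm on this hypergraph and the tuple $\bar1$, while an adversary chooses the constants.

A block is \emph{closed} once more than $b$ of its attributes have been queried. Let $H$ be the graph on $[m]$ in which $ij$ is an edge when all blocks $B_g$ with $i,j\in X_g$ are closed. Initially $H$ has no edges. The adversary also keeps a set $V$, initially $[m]$. After the algorithm announces the queries of a round, the adversary acts as follows.
\begin{enumerate}
\item It updates $H$ and replaces $V$ by a subset that is independent in $H$. The choice of the subset is specified below.
\item In each block $B_g$ closed in this round, it picks $b$ attributes not queried in earlier rounds. Each rule $r_i$ with $i\in X_g\setminus V$ receives the word $w_i$ as its constants on them.
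\end{enumerate}
All other constants are $1$. No constant changes after it is revealed, and rules with indices in $V$ are unrefuted. When the algorithm stops, the adversary completes the system $S$ by playing one imaginary round in which all remaining attributes are queried.

The system $S$ is exclusive. Indeed, consider the round in which the last common block of $r_i$ and $r_j$ closes. After step 1, at least one of $i,j$ is outside $V$, so the two rules receive different words in that block. By Lemma \ref{L1}(b),
\[
h_{EAR}(S)\le4pnb+m\le5pnb.
\]
We are done if the algorithm makes more than $nb/4$ queries. Suppose it does not. Then at most $n/4$ blocks are closed when it stops. If $X_g$ contains an edge of $H$, then $B_g$ is closed. By Lemma \ref{L3}(b), the graph $H$ is therefore $p$-sparse throughout the actual run. We derive a contradiction in each case.

(a) In step 1, let the adversary delete the endpoints of a maximal matching in the subgraph of $H$ induced by $V$. Two rules with indices in $V$ share a block that is not closed, so both are open. Hence $|V|\le1$ when the algorithm stops, and the deleted matchings together form a matching of size $\lfloor m/2\rfloor$ in $H$. A $p$-random set contains none of its edges with probability $(1-1/m)^{\lfloor m/2\rfloor}$. This tends to $e^{-1/2}<2/3$, a contradiction.

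(b) By adding empty rounds, assume that there are exactly $q$ rounds. In step 1, let the adversary keep a largest independent subset of $V$. Let $s_t$ be the size of $V$ after $t$ rounds, and put $y_t=p^2s_t/64$. We have $y_0<1$, and the choice of $p$ gives $y_0^{2^{q-1}}=p$.

If $y_t\ge p$, then $64/p\le s_t\le1/p^2$, and Lemma \ref{L2} gives $y_{t+1}\ge y_t^2$. By induction, $y_t\ge y_0^{2^t}\ge p$ for all $t\le q-1$. Thus the set $V'$ kept after $q-1$ rounds has at least $64/p$ elements.

For $i\in V'$, change $\bar1$ on $A(r_i)$ so that $r_i$ becomes realizable in $S$. No attribute queried in the first $q-1$ rounds changes, because all constants of $r_i$ on such attributes are $1$. So the algorithm makes the same queries on both tuples in all $q$ rounds, and these queries must include all of $A(r_i)$. It follows that $V'$ is a clique of $H$ after round $q$. The number of elements of $V'$ in a $p$-random set is binomial with mean $\mu\ge64$. It is at most one with probability at most $\mu/(\mu-1)^2<2/3$, again a contradiction.
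\end{proof}

\subsection{Randomized Algorithms}

\begin{theorem}\label{T5}
(a) $\rho^{\rm rand}(m)\ge\frac12\log_2m-O(\log\log m)$, already for exclusive systems with constants $0$ and $1$.

(b) $\rho_q^{\rm rand}(m)\ge\lfloor m^{1/q}\rfloor/(q+1)$ for all $m,q\ge1$.
\end{theorem}

\begin{proof}
(a) Let $b=\lfloor\frac12\log_2m\rfloor$ be large, and take $\lambda$ and the tournament from Lemma \ref{L4}. Put
\[
T=2^b,\qquad D=(b+2)T,\qquad n=\lambda D.
\]
Each vertex $i$ has a \emph{column} $C_i$ of $n$ attributes and a \emph{block} $B_i$ of $D$ attributes. All these sets are disjoint. In each block, $b$ attributes are designated as \emph{keys}.

The \emph{class} $i$ has one rule for each word $w\in\{0,1\}^b$. This rule consists of the following equations:
\begin{itemize}
\item $a=1$ for each $a\in C_i$ and for each $a\in B_i$ that is not a key;
\item equations saying that the keys of $B_i$, in the order of their indices, spell $w$;
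\item for each $j$ that beats $i$, the equation $a=0$ for one attribute $a\in C_j$, called a \emph{pointer} of the rule.
\end{itemize}
There are $T^2\le m$ rules. Rules of one class conflict on a key, and rules of different classes conflict on a pointer. After all $bT$ keys are queried, at most one rule of each class is unrefuted. By Lemma \ref{L1}(b),
\[
h_{EAR}(S)\le bT+T+(n+D+T)=(\lambda+2)D.
\]

\emph{Choice of pointers.} We claim that the pointers can be fixed so that, for every set $Q$ of at most $\lambda n$ column attributes, at least $b^5/4$ classes contain a rule with no pointer in $Q$.

Choose all pointers independently and uniformly in their columns. Fix $Q$, and put $f_j=|Q\cap C_j|/n$. Let $J$ be an auxiliary random set that contains each vertex $j$ independently with probability $f_j$. Then $\E|J|\le\lambda$, so Markov's inequality gives $\Pr[|J|\le\lambda]\ge1/(\lambda+1)\ge1/b$. By Lemma \ref{L4}, the expected number of rules with no pointer in $Q$ is
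\[
T\sum_i\ \prod_{j\text{ beats }i}(1-f_j)
=T\,\E\big|\{i:\text{no vertex of $J$ beats $i$}\}\big|\ge\frac{Tb^5}2.
\]
The pointers of different rules are independent. By the Chernoff bound, fewer than $Tb^5/4$ rules have no pointer in $Q$ with probability at most $e^{-Tb^5/16}$. There are at most $(Tn+1)^{\lambda n}=e^{O(Tb^4)}$ sets $Q$. Since each class has $T$ rules, a union bound proves the claim. Fix such pointers.

\emph{Choice of keys.} Choose the keys of each block independently as a uniformly random $b$-element subset. The hypergraph does not depend on this choice. Fix the random choices of the algorithm, run it on $\bar1$, and process the queries of each round one at a time. Let $Z$ be the number of blocks in which a key is found during the first $\lambda n$ queries.

At most $2\lambda n/D=2\lambda^2$ blocks receive $D/2$ or more of these queries. If a block has received fewer than $D/2$ queries and none was a key, then the next query to it finds a key with conditional probability at most $2b/D$. Therefore
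\[
\E Z\le2\lambda^2+\lambda n\cdot\frac{2b}D\le4b^3.
\]

Every rule has a pointer, so a rule with no queried pointer stays open until a key of its block refutes it. By the claim, the algorithm can stop within $\lambda n$ queries only if $Z\ge b^5/4$. This has probability at most $16/b^2$. Now average over the random choices of the algorithm as well. For some choice of keys, its expected number of queries is at least $(1-16/b^2)\lambda^2D$. Its ratio is thus at least
\[
\Big(1-\frac{16}{b^2}\Big)\frac{\lambda^2}{\lambda+2}=b-O(\log b).
\]

(b) This part is a standard pointer chasing argument and does not use blindness. Let $k=\lfloor m^{1/q}\rfloor$. Take a complete $k$-ary tree of depth $q$ with one attribute for every node, including the leaves. For each leaf, take the rule saying that each of its proper ancestors has as its value the number of the child leading to this leaf, and that the leaf has value $1$. There are $k^q\le m$ rules, and $h_{EAR}(S)\le q+1$.

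Give the inner nodes independent uniform values in $[k]$, and give the leaves the value $1$. A query to a node other than the root is \emph{early} if its parent was not queried in an earlier round. It is \emph{lucky} if it is early and the value of the parent points to this node. Given the earlier rounds, an early query is lucky with probability $1/k$. The $q+1$ attributes of the realizable rule are all queried within $q$ rounds, so there is always a lucky query. Hence the expected number of queries is at least $k$, and the same holds for some fixed tuple.
\end{proof}

Finally, for general cost functions, even the leading constant in Theorem \ref{T2} is optimal.

\begin{theorem}\label{T6}
For every sufficiently large $m=2^b$, there is a cost function $\psi$ with the following property. For each randomized blind algorithm, even one that knows $\psi$, there is an exclusive system $S$ with $m$ rules on which its expected cost for the tuple $\bar1$ is at least
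\[
\big(\log_2m-O(\log\log m)\big)\,\psi_{EAR}(S).
\]
\end{theorem}

\begin{proof}
Take $\lambda$ and the tournament on $[m]$ from Lemma \ref{L4}. For each pair $\{i,j\}$, take a separate block of $m^6$ attributes that occur exactly in $r_i$ and $r_j$. In each block, choose one key independently and uniformly. The rule of the beaten vertex has constant $0$ on the key, and all other constants are $1$. Define
\[
\psi(Q)=\min_{J\subseteq[m]}\Big(|J|+m^{-2}\Big|Q\setminus\bigcup_{j\in J}A(r_j)\Big|\Big).
\]
This function does not depend on the keys. It is monotone, and taking the union of two minimizing sets $J$ shows that it is subadditive. The system is exclusive, so Lemma \ref{L1}(b) gives $\psi_{EAR}(S)\le1+1/m$.

Every vertex is beaten, so on $\bar1$ the algorithm must refute every rule. Suppose its final set of queries $Q$ has $\psi(Q)\le\lambda$, and let $J$ attain the minimum. Then $|J|\le\lambda$, so some $i\notin J$ beats all vertices of $J$. The rule $r_i$ was refuted by the key of a block $\{i,j\}$ in which $j$ beats $i$, and hence $j\notin J$. This block is disjoint from the attributes of the rules indexed by $J$, so it received at most $\lambda m^2$ queries.

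For a fixed block, the key is among the first $\lambda m^2$ attributes queried there with probability at most $\lambda m^2/m^6$. There are fewer than $m^2$ blocks, so $\Pr[\psi(Q)\le\lambda]\le1/m$. For some choice of keys, the expected cost is therefore at least $\lambda(1-1/m)$.
\end{proof}

\section{Conclusions}\label{S6}

We determined, up to constant factors, what is lost by choosing queries from the hypergraph of a decision rule system. The loss is $\Theta(\sqrt m)$ for deterministic algorithms and $\Theta(\log m)$ for randomized ones, and we found its order for every fixed number of rounds. In particular, two randomized rounds already match the order of the best deterministic blind ratio, and three improve on it. The randomized guarantees concern the expectation on each tuple; they do not bound the depth of the tree obtained by fixing the random choices.

The leading constant is settled only for general cost functions. For the number of queries, we proved
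\[
\tfrac12\log_2m-O(\log\log m)\le\rho^{\rm rand}(m)\le\log_2(m+1),
\]
and the factor of two remains open. So does the exact order of the ratios when the number of rounds grows slowly with $m$.

\end{document}
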